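# On the Number of Views That Closes the Surrogate Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The InfoNCE loss estimates the cross-entropy of the mean classifier up to a surrogate gap, and known bounds on this gap stay large however many negative samples are drawn. We ask whether any other loss can close it. The answer depends on the number $M$ of views drawn from each latent class, and it has a sharp threshold. For $C$ classes and features of norm at most $L$, write $\min\{\ln C,2L^2\}=L^2(1-\cos\phi)$. When $L\to\infty$ and $C$ grows faster than every power of $L$, the threshold lies on the cycloid $M^*=L^2(\phi+\sin\phi)/\pi$. Above it, an explicit label-free loss has a vanishing gap. Below it, every loss has a diverging gap, whose optimal order we determine. Given enough views, the number of negatives has its own threshold at $\min\{\sqrt C,e^{L^2}\}$, far fewer than are needed to cover the classes.

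## 1 Introduction

Contrastive losses are computed without labels, while the representations they produce are judged by classification. Arora et al. (2019) related the two through the *mean classifier*, whose weights are the class means of the features. Nozawa & Sato (2021), Ash et al. (2022) and Awasthi et al. (2022) refined the dependence of their upper bound on the negative sample size $K$.

Bao et al. (2022) added a lower bound, which turns the contrastive loss into an *estimator* of the mean supervised loss. For balanced classes and features of norm at most $L$, their two bounds differ by
$$4\ln\cosh(L^2)+2\ln(1+1/K).$$
Their discussion centers on the second term, which decays with $K$. The first term does not decay. Since $L^2$ is the inverse temperature, it is about $37$ at temperature $0.1$. This residual could come from the proof, from the choice of loss, or from the contrastive data itself. We therefore ask: *How small can the surrogate gap be over all contrastive losses, and what data does it take to close it?*

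We first show that on positive pairs the optimal gap is $(1+o(1))L^2$, and that a single negative attains it (Proposition 1). Our main result is that the gap closes abruptly when the number of views per class passes an explicit threshold (Theorems 2 and 3). We then find the corresponding threshold for $K$ (Theorem 4). When the classes are numerous, one loss meets both thresholds (Corollary 5). All statements concern population losses.

## 2 Formulation of Multi-view Contrastive Learning

**Notation.** We write $a_+=\max\{a,0\}$ and
$$B=2L^2,\qquad \Lambda=\min\{\ln C,B\}.$$

**Mean supervised loss.** A *task* consists of $C\ge2$ class-conditional distributions and a representation $\mathbf f$ into $\mathbb R^h$ with $\|\mathbf f\|_2\le L$. The dimension $h\ge1$ is arbitrary. Let $\boldsymbol\mu_c$ be the mean feature of class $c$. For a feature vector $\mathbf z$, put
$$s_c=\mathbf z^\top\boldsymbol\mu_c\in[-L^2,L^2],\qquad F(\mathbf z)=\ln\Big(\frac1C\sum_c e^{s_c}\Big).$$
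Note that $\max_c s_c-\Lambda\le F\le\max_c s_c$. Under the uniform class prior, the cross-entropy of the mean classifier is
$$R_\mu=\ln C-\frac1C\sum_c\|\boldsymbol\mu_c\|^2+\mathbb E\,F(\mathbf z).\tag{1}$$

**Contrastive losses.** Let $K\ge1$ and $M\ge2$. Draw classes $c_0,\dots,c_K$ independently and uniformly. From each $c_k$, draw a *group* of $M$ independent samples, called views, with features $\mathbf z_{k,1},\dots,\mathbf z_{k,M}$. The anchor is $\mathbf z=\mathbf z_{0,1}$, its positive is $\mathbf z^+=\mathbf z_{0,2}$, and groups $1,\dots,K$ are negative.

A *contrastive loss* $\ell$ is any bounded measurable function of these features. It may depend on $C$ and $L$. We write $R_\ell=\mathbb E\,\ell$. The case $M=2$ includes InfoNCE and every other loss on a mini-batch of positive pairs.

**Optimal surrogate gap.** The *gap* of $\ell$ is the least $\Delta_{\rm U}-\Delta_{\rm L}$ such that
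$$R_\ell+\Delta_{\rm L}\le R_\mu\le R_\ell+\Delta_{\rm U}\quad\text{for all tasks.}$$
Let $G(K,M)$ be the infimum of the gap over all losses. It is nonincreasing in both arguments, and we denote its limits by $G(\infty,M)$ and $G(K,\infty)$.

## 3 Optimal Surrogate Gaps for Contrastive Learning

### 3.1 Assumptions

**Latent class model.** Conditional independence of the views and bounded features are assumed as in Bao et al. (2022). The uniform prior is the one under which they evaluate their gap.

**Low temperature and many classes.** Fix $\varepsilon\in(0,1)$. The threshold statements assume
$$L\ge1\quad\text{and}\quad\Lambda\ge a_\varepsilon\ln(4B),\tag{A}$$
where $a_\varepsilon$ is a sufficiently large constant depending only on $\varepsilon$. In words, $L$ is large and $C$ exceeds a fixed power of $L$.

### 3.2 Main Results

Proofs are deferred to Appendix B. We begin with ordinary pairs.

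**Proposition 1.** *The loss $\mathbf z^\top(\mathbf z_{1,1}-\mathbf z^+)$ has gap at most $\ln\cosh(L^2)$. Conversely, for $L\ge1$ and every $K$,*
$$G(K,2)\ge\big(1-\sqrt{3/C}\big)L^2-\ln(3L^4)-1.$$

As $C,L\to\infty$, the residual of Bao et al. can thus be reduced by a factor of four and no further. To do better we need more views. For $0<\lambda\le b$, define
$$m(b,\lambda)=\frac1\pi\int_0^\lambda\sqrt{\frac{b-y}{y}}\,dy,\qquad M^*=m(B,\Lambda).$$

**Theorem 2.** *Assume (A). If $M\ge(1+\varepsilon)M^*$ and $K\ge e^{13M^*}$, then*
$$G(K,M)\le e^{-\varepsilon^2\Lambda/10}.$$

With slightly fewer views, no number of negatives is enough.

**Theorem 3.** *Assume (A), and let $2\le M\le(1-\varepsilon)M^*$. Then $G(\infty,M)\ge\varepsilon^{5/2}\Lambda/40$. Moreover, for an absolute constant $\kappa_0>0$,*
$$\kappa_0\,\varepsilon^{5/2}\,\Psi\le G(\infty,M)\le32\,\Psi,\qquad\text{where }\ \Psi=L^2\min\Big\{1,\Big(\frac{\ln C}{M}\Big)^2\Big\}.$$
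*The lower bounds come from two tasks with $\|\mathbf f\|_2\equiv L$ whose groups of features have exactly the same distribution.*

Next we let the views be plentiful and the negatives scarce.

**Theorem 4.**

1. *For all $C$ and $L$, if $\gamma:=Ke^{-\Lambda/2}\ge1$, then $G(K,\infty)\le24(L^2+\gamma)e^{-\gamma/4}$.*
2. *Assume (A). If $K\le e^{(1-\varepsilon)\Lambda/2}$, then $G(K,\infty)\ge\varepsilon^2L^2/10$.*

When $C\ge e^{2L^2}$, the thresholds are $M=L^2$ and $\ln K=L^2$, and they can be met together.

**Corollary 5.** *Assume (A) and $C\ge e^{2L^2}$. If $\min\{M,\ln K\}\ge(1+\varepsilon)L^2$, then $G(K,M)\le e^{-\varepsilon^2L^2/5}$. If $\min\{M,\ln K\}\le(1-\varepsilon)L^2$, then $G(K,M)\ge\varepsilon^{5/2}L^2/20$.*

### 3.3 Discussion

**The threshold is a cycloid.** The substitution $y=L^2(1-\cos\psi)$ gives
$$\Lambda=L^2(1-\cos\phi),\qquad M^*=\frac{L^2}{\pi}(\phi+\sin\phi),\qquad\phi\in(0,\pi].$$
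Hence $M^*\sim\frac{2\sqrt2}{\pi}L\sqrt{\ln C}$ when $\ln C\ll L^2$. Once $C\ge e^{2L^2}$, the threshold equals the inverse temperature.

**Why views matter.** Given an anchor, groups of size $M$ reveal the first $M$ moments of the scores $s_c$. These determine $F$ accurately if a polynomial of degree $M$ approximates $e^s$ well enough. What is needed is a small *relative* error within $\Lambda$ of the top score and a small absolute error below that. The right interpolation nodes are obtained from Abel's integral equation (Lemma 6), and their number is $M^*$.

**Averaging the views is not enough.** The block loss of Arora et al. (2019) uses extra views by averaging them inside InfoNCE. With blocks of size $n$, its gap is at least $\ln\cosh(L^2/(2\sqrt n))$ for every $K$ (Appendix C). It therefore needs $n\gg L^4$, whereas $M^*\le L^2$.

**Limitations.** Our losses use polynomials with large coefficients and can have very large variance. We do not propose them as training objectives. The constant $a_\varepsilon$ is not optimized: the formula gives $M^*\approx7$ for $L^2=10$ and $C=1000$, but these values lie outside the proved range. For $C<e^{2L^2}$, we determine each threshold with the other resource unrestricted, and the joint trade-off remains open.

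## 4 Comparison with Existing Work

**Two-sided surrogate bounds.** Earlier results bound the gap of a particular loss.

| Loss | Views | Bound on the gap | Reference |
|---|---|---|---|
| InfoNCE | $2$ | $\le4\ln\cosh(L^2)+2\ln(1+1/K)$ | Bao et al. (2022) |
| InfoNCE without the positive in the denominator, $L=1$ | $2$ | $\le1+2e/\sqrt K$ | Zhang et al. (2025) |
| Linear, $K=1$ | $2$ | $\le\ln\cosh(L^2)$ | Proposition 1 |
| Any loss, any $K$ | $\le(1-\varepsilon)M^*$ | $\ge\varepsilon^{5/2}\Lambda/40$ | Theorem 3 |
| Polynomial-based, large $K$ | $\ge(1+\varepsilon)M^*$ | $\le e^{-\varepsilon^2\Lambda/10}$ | Theorem 2 |

Zhang et al. make the upper surrogate bound asymptotically exact, while their lower bound keeps a within-class variance term. Van Elst & Ghoshdastidar (2024) adapt the upper bound of Bao et al. to SimCLR. Wang et al. (2026) show that a discrepancy term in their upper bound is unavoidable without conditional independence. Our obstruction arises under conditional independence, where that term is zero. To our knowledge, the optimum over all losses has not been studied.

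**Moments and polynomial approximation.** The closest mathematical work is that of Anari et al. (2018). For $M>\ln C$, they approximate the largest of $C$ nonnegative numbers from $M$ power sums within a factor $1+O((\ln C/M)^2)$, with nearly matching lower bounds. The order $\Psi$ is the softmax counterpart of their rate, and our estimator borrows their top-down scan. Their bounds leave constant factors unspecified and so do not locate a threshold.

Aggarwal & Alman (2022) find the optimal degree for *uniform* approximation of the exponential. Using it here would cost $(\pi/2+o(1))M^*$ views when $\ln L\ll\ln C\ll L^2$, and about $2.23M^*$ when $C\ge e^{2L^2}$. Recovering the class distributions themselves takes $2C-1$ views in the worst case (Vandermeulen & Scott, 2019).

**Remark on techniques.** The integral $m(b,\lambda)$ is of Mhaskar–Rakhmanov–Saff type (Saff & Totik, 1997). Writing an equilibrium measure as a mixture of arcsine laws follows Buyarov & Rakhmanov (1999). Pairing polynomial estimators with moment matching is standard in functional estimation (Wu & Yang, 2016). The square root in Theorem 4 has the same origin as the approximate degree of OR (Nisan & Szegedy, 1994), and we adapt their lower-bound argument.

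## 5 Conclusion

At low temperature, a surrogate gap of order $L^2$ is inherent in learning from pairs, whatever the loss and the negative sample size. It disappears when the number of views crosses the cycloid $M^*$. With enough views, roughly $\sqrt C$ negatives suffice, so class coverage is unnecessary at the population level. Which gaps are attainable under a variance constraint is a natural next question.

## References

- Aggarwal, A., Alman, J. (2022). Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation. arXiv:2205.06249.
- Anari, N., Oveis Gharan, S., Saberi, A., Srivastava, N. (2018). Approximating the largest root and applications to interlacing families. *SODA*.
- Arora, S., Khandeparkar, H., Khodak, M., Plevrakis, O., Saunshi, N. (2019). A theoretical analysis of contrastive unsupervised representation learning. *ICML*.
- Ash, J., Goel, S., Krishnamurthy, A., Misra, D. (2022). Investigating the role of negatives in contrastive representation learning. *AISTATS*.
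- Awasthi, P., Dikkala, N., Kamath, P. (2022). Do more negative samples necessarily hurt in contrastive learning? *ICML*.
- Bao, H., Nagano, Y., Nozawa, K. (2022). On the surrogate gap between contrastive and supervised losses. *ICML*.
- Buyarov, V., Rakhmanov, E. (1999). Families of equilibrium measures in an external field on the real axis. *Sbornik: Mathematics* 190.
- Nisan, N., Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity* 4.
- Nozawa, K., Sato, I. (2021). Understanding negative samples in instance discriminative self-supervised representation learning. *NeurIPS*.
- Sachdeva, S., Vishnoi, N. (2014). Faster algorithms via approximation theory. *Foundations and Trends in Theoretical Computer Science* 9.
- Saff, E., Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.
- Vandermeulen, R., Scott, C. (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics* 47.
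- Van Elst, A., Ghoshdastidar, D. (2024). Tight PAC-Bayesian risk certificates for contrastive learning. arXiv:2412.03486.
- Wang, J., Ma, Q., Zhou, X., Hu, G., Li, H., Liu, X. (2026). Internal discrepancy for contrastive learning: generalization bounds and downstream behaviors. arXiv:2610.32729.
- Wu, Y., Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.
- Zhang, Q., Wang, Y., Wang, Y. (2025). An augmentation overlap theory of contrastive learning. *JMLR* 26.

## Appendix A: Useful Lemmas

Put $Z=4B$. Under (A), any fixed multiple of $\ln Z$ is smaller than any prescribed positive multiple of $\varepsilon^3\Lambda$. We use this without further comment.

The function $m$ is increasing in each argument and homogeneous of degree one, and $m(b,b)=b/2$. Substituting $y=\lambda y'$ gives $\frac12\sqrt{b\lambda}\le m(b,\lambda)\le\frac2\pi\sqrt{b\lambda}$. In particular, $\Lambda/2\le M^*\le B/2$.

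We use four classical facts.

- **(F1)** Let $\nu_a$ be the arcsine law on $[0,a]$, and let $g_a(\zeta)=\int\ln|\zeta-y|\,d\nu_a(y)-\ln(a/4)$. Then $g_a=0$ on $[0,a]$, and $g_a(x)=\int_a^x\frac{dy}{\sqrt{y(y-a)}}$ for $x>a$ (Saff & Totik, 1997).
- **(F2)** (Hermite) Let $P$ be the polynomial of degree less than $\deg\Omega$ that interpolates $e^s$ at the zeros of a polynomial $\Omega$, with multiplicity. If $\Gamma$ encloses these zeros and $s$, then $e^s-P(s)=\frac{\Omega(s)}{2\pi i}\oint_\Gamma\frac{e^\zeta\,d\zeta}{\Omega(\zeta)(\zeta-s)}$.
- **(F3)** (Markov, Bernstein) Let $\deg P\le d$ and $|P|\le1$ on $[-1,1]$. Then $|P'|\le d^2$ on $[-1,1]$, and $|P(\zeta)|\le(|\zeta|+\sqrt{|\zeta|^2+1})^d$ on $\mathbb C$.
- **(F4)** For integers $N,K\ge1$, some polynomial of degree at most $K$ is within $2e^{-K^2/(2N)}$ of $y^N$ on $[-1,1]$ (Sachdeva & Vishnoi, 2014, Theorem 3.3).

**Lemma 6 (nodes).** *Let $B\ge5$, $0\le t<b\le B$ and $n=\lfloor m(b,b-t)\rfloor$. There are a positive measure $\sigma$ on $[0,b]$ and a constant $\kappa$ such that $V(\zeta)=\kappa+\int\ln|\zeta-y|\,d\sigma(y)$ satisfies*
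$$V(x)=(x-t)_+\ \text{ on }[0,b],\qquad B-t-V(B)\ge\frac{4(B-b)^{3/2}}{3\pi\sqrt{B-t}}.$$
*Moreover, there are nodes $x_1<\dots<x_n$ in $[1/Z,b]$, at least $1/Z$ apart, such that $\omega(\zeta)=e^\kappa\prod_j(\zeta-x_j)$ satisfies the following for $|\zeta|\le3B$:*

- *(a) $|\omega(\zeta)|\le Z^6e^{V(\zeta)}$;*
- *(b) $|\omega(\zeta)|\ge Z^{-6}e^{V(\zeta)}$ if $\operatorname{dist}(\zeta,[0,b])\ge1$;*
- *(c) $|\omega'(x_j)|\ge Z^{-5}e^{V(x_j)}$.*

*Proof.* For $a>t$, let
$$\rho(a)=\frac1\pi\Big(\sqrt{\frac{t}{a-t}}+\beta\Big),\qquad\beta=\arccos\sqrt{t/a}=\frac12\int_t^a\frac{dy}{\sqrt{y(a-y)}}.$$
Recall that $\int_y^x\frac{da}{\sqrt{(a-y)(x-a)}}=\pi$. By Fubini's theorem, $\rho$ solves Abel's equation:
$$\int_t^x\frac{\rho(a)\,da}{\sqrt{x-a}}=\sqrt t+\frac12\int_t^x\frac{dy}{\sqrt y}=\sqrt x.$$
Integrating this identity against $x^{-1/2}$, and then against $\pi^{-1}(b-x)^{-1/2}$, gives
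$$\int_t^xg_a(x)\rho(a)\,da=x-t\quad(x>t),\qquad\int_t^b\rho(a)\,da=m(b,b-t).\tag{2}$$

Set $\sigma=\int_t^b\nu_a\rho(a)\,da$ and $V=\int_t^bg_a\rho(a)\,da$. By (F1) and (2), $V(x)=(x-t)_+$ on $[0,b]$, and
$$B-t-V(B)=\int_b^Bg_a(B)\rho(a)\,da.$$
In this integral, $g_a(B)\ge2\sqrt{(B-a)/B}$ and
$$\pi\rho(a)\ge\cot\beta+\tan(\beta/2)=\frac1{\sin\beta}=\sqrt{\frac a{a-t}}\ge\sqrt{\frac B{B-t}}.$$
Integrating proves the first part.

For an interval $I$, we have $\nu_a(I)\le\sqrt{|I|/a}$. Since $\rho(a)/\sqrt a\le\frac1{\pi\sqrt{a-t}}+\frac1{2\sqrt a}$, it follows that $\sigma(I)\le\sqrt{Z|I|}$. Choose $x_j$ with $\sigma([0,x_j])=j$. The claims about spacing follow.

Fix $\zeta$ and let $\chi(y)=\ln\max\{|\zeta-y|,1/Z\}$. On $[0,b]$, we have $|\chi|\le\ln Z$, and $\chi$ has total variation at most $4\ln Z$. The distribution functions of $\sigma$ and $\sum_j\delta_{x_j}$ differ by at most $1$. Integration by parts therefore gives $|\int\chi\,d\sigma-\sum_j\chi(x_j)|\le5\ln Z$. Also,
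$$0\le\int\big(\chi(y)-\ln|\zeta-y|\big)\,d\sigma(y)\le\int_0^{1/Z}\frac{\sqrt{2Zr}}r\,dr=2\sqrt2\le\ln Z.$$
Hence $|\kappa+\sum_j\chi(x_j)-V(\zeta)|\le6\ln Z$. This gives (a) and (b). Taking $\zeta=x_j$ gives (c). ∎

**Lemma 7 (approximation).** *Under (A), there is a real polynomial $Q$ of degree at most $(1+\varepsilon)M^*$ such that*
$$|Q(s)-e^s|\le\delta\max\{e^s,e^{-\Lambda}\}\quad\text{on }[-B,0],\qquad\text{where }\delta=e^{-\varepsilon^2\Lambda/9}.$$

*Proof.* Apply Lemma 6 with $t=B-\Lambda$ and $b=B$. Let $d=\lceil\varepsilon M^*\rceil$ and $r=d/B\le1$. Then $Br^2\ge\varepsilon^2\Lambda/4\ge4$.

Put $\Omega(\zeta)=\omega(\zeta)T_d(2\zeta/B-1)$, where $T_d$ is the Chebyshev polynomial, and let $P$ be as in (F2). Its degree is at most $n+d-1\le(1+\varepsilon)M^*$.

Let $\Gamma$ be the ellipse $\zeta=\frac B2(1+\cosh(r+i\psi))$, $\psi\in[0,2\pi]$. It lies in $|\zeta|\le3B$ and has length at most $2\pi B$. Its distance from $[0,B]$ is $\frac B2(\cosh r-1)\ge1$. On $\Gamma$,
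$$|T_d(2\zeta/B-1)|\ge\sinh(dr)\ge e^{Br^2}/4.$$

For $\zeta\in\Gamma$, let $\xi$ be the nearest point of $[0,B]$. Then $\operatorname{Re}\zeta\le\xi+Br^2/2$. Since $|\zeta-y|\ge|\xi-y|$ for $y\in[0,B]$ and $\sigma$ is positive, $V(\zeta)\ge V(\xi)\ge\xi-t$. By (b),
$$|e^\zeta/\Omega(\zeta)|\le4Z^6e^{t-Br^2/2}.$$
For $s\in[0,B]$, (a) gives $|\Omega(s)|\le Z^6e^{(s-t)_+}$. Thus (F2) yields
$$|e^s-P(s)|\le Z^{13}e^{-\varepsilon^2\Lambda/8}\max\{e^s,e^t\}.$$
Take $Q(s)=e^{-B}P(s+B)$. ∎

For $\mathbf u\in\mathbb R^C$, write $\Phi_{\mathbf u}(\theta)=\ln\big(\frac1C\sum_ce^{\theta u_c}\big)$.

**Lemma 8 (matching moments).** *Assume (A), and let $2\le M\le(1-\varepsilon)M^*$. There are $\mathbf u,\mathbf u'\in[0,B]^C$ with equal power sums up to order $M$, and with common mean at least $\varepsilon B/4$, such that for all $\theta\ge1$,*
$$\Phi_{\mathbf u'}(\theta)-\Phi_{\mathbf u}(\theta)\ge\theta\,\varepsilon^{3/2}\Lambda/8,\qquad|\Phi_{\mathbf u'}(-\theta)-\Phi_{\mathbf u}(-\theta)|\le\theta.$$

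*Proof.* We move a few coordinates a long way, and compensate by moving many coordinates very slightly.

*The starting vector.* Apply Lemma 6 with
$$t=B-(1-\varepsilon/2)\Lambda,\qquad b=B-\varepsilon\Lambda/2.$$
Since $b\ge(1-\varepsilon)B$ and $b-t=(1-\varepsilon)\Lambda$, we have $M\le n\le Z/8$. Also $D:=B-t-V(B)\ge\varepsilon^{3/2}\Lambda/7$. Define multiplicities
$$N_0=\lfloor Ce^{-V(B)}Z^{-15}\rfloor,\qquad N_j=\lceil Ce^{-V(x_j)}/Z\rceil\quad(1\le j\le n).$$
As $B-t\le\ln C$, we have $Ce^{-V(B)}\ge e^D\ge Z^{15}$. Rounding down loses at most a factor of two, so
$$\ln(N_0/C)+B\ge t+D-16\ln Z.\tag{3}$$

The function $V$ increases on $[b,B]$, so $V(B)\ge b-t$. Hence $N_0\le C/4$. Since $C\ge Z$, also $\sum_{j\ge1}N_j\le C/8+Z/8\le C/4$.

Let $\mathbf u$ have $N_0$ coordinates at $b+1$, $N_j$ coordinates at $x_j$, and the remaining coordinates at $t$. There are at least $C/2$ of the last kind, so the mean is at least $t/2\ge\varepsilon B/4$.

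*The motion.* Move the $N_0$ coordinates along $v\in[b+1,B]$. At the same time, move the $j$th cluster along the solution of
$$y_j'(v)=-\frac{N_0}{N_j}\prod_{i\ne j}\frac{v-y_i}{y_j-y_i},\qquad y_j(b+1)=x_j.$$
While $|y_i-x_i|\le Z^{-2}$ for all $i$, the node spacing together with (a) and (c) gives
$$|y_j'|\le\frac{N_0}{N_j}\Big(\frac{1+Z^{-2}}{1-2/Z}\Big)^n\frac{|\omega(v)|}{|v-x_j|\,|\omega'(x_j)|}\le\frac{N_0}{N_j}\cdot2Z^{11}e^{V(B)-V(x_j)}\le2Z^{-3}.$$
The interval has length at most $Z/4$. The solution therefore exists up to $v=B$, with $|y_j-x_j|\le Z^{-2}/2$. Let $\mathbf u'\in[0,B]^C$ be the final vector.

For a polynomial $q$ of degree at most $n$, Lagrange interpolation of $q'$ at $y_1,\dots,y_n$ gives
$$\frac{d}{dv}\Big(N_0q(v)+\sum_jN_jq(y_j)\Big)=N_0\Big(q'(v)-\sum_jq'(y_j)\prod_{i\ne j}\frac{v-y_i}{y_j-y_i}\Big)=0.$$
So the power sums of $\mathbf u$ and $\mathbf u'$ agree up to order $n\ge M$.

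*Positive exponents.* Consider the contributions to $e^{\Phi_{\mathbf u}(1)}$. The coordinates at $t$ contribute at most $e^t$, and so do those at $b+1$. Each other cluster contributes at most $e^t/Z+e^b/C\le2e^t$. Hence $\Phi_{\mathbf u}(1)\le t+\ln Z$. As $\max_cu_c=b+1$,
$$\Phi_{\mathbf u}(\theta)\le t+\ln Z+(\theta-1)(b+1),\qquad\Phi_{\mathbf u'}(\theta)\ge\ln(N_0/C)+\theta B.$$
By (3), the difference is at least
$$D-17\ln Z+(\theta-1)(\varepsilon\Lambda/2-1)\ge\theta\,\varepsilon^{3/2}\Lambda/8.$$

*Negative exponents.* For either vector, the $N_0$ coordinates contribute less to $e^{\Phi(-\theta)}$ than the coordinates at $t$ do. Every other coordinate moves by at most $Z^{-2}$. The two values of $\Phi(-\theta)$ therefore differ by at most $\ln2+\theta Z^{-2}\le\theta$. ∎

## Appendix B: Proofs of Main Results

**A reduction for upper bounds.** Let $\hat F$ be a bounded function of the anchor and the negative groups. We say it has *bias* at most $\eta$ if $|\mathbb E[\hat F\mid\mathbf z]-F(\mathbf z)|\le\eta$ for all tasks and anchors. Since $\mathbb E\,\mathbf z^\top\mathbf z^+=\frac1C\sum_c\|\boldsymbol\mu_c\|^2$, equation (1) shows that the loss $\hat F-\mathbf z^\top\mathbf z^+$ then has gap at most $2\eta$.

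**Binary tasks for lower bounds.** Fix a unit vector $\mathbf e$. Given $\mathbf u\in[0,B]^C$, let class $c$ have feature $L\mathbf e$ with probability $u_c/B$, and $-L\mathbf e$ otherwise. With $\alpha=\frac1{BC}\sum_cu_c$, equation (1) becomes
$$R_\mu=\ln C-\frac1{CL^2}\sum_c(u_c-L^2)^2+\alpha\big(\Phi_{\mathbf u}(1)-L^2\big)+(1-\alpha)\big(\Phi_{\mathbf u}(-1)+L^2\big).\tag{4}$$
A group shows a given sign pattern with $j$ plus signs with probability $\frac1C\sum_c(u_c/B)^j(1-u_c/B)^{M-j}$. This depends only on the first $M$ power sums of $\mathbf u$. If two vectors share these, every loss has the same expectation on both tasks. The difference of their values of $R_\mu$ is then a lower bound on $G(\infty,M)$.

### Proof of Proposition 1

Let $\bar s=\frac1C\sum_cs_c$. For the stated loss, $R_\mu-R_\ell-\ln C=\mathbb E[F-\bar s]$, which is nonnegative by Jensen's inequality. Bounding $e^s$ by its chord on $[-L^2,L^2]$ gives
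$$F\le\ln\Big(\cosh(L^2)+\frac{\bar s}{L^2}\sinh(L^2)\Big)\le\ln\cosh(L^2)+\frac{\tanh(L^2)}{L^2}\,\bar s.$$
Since $\mathbb E\bar s=\|\mathbb E\mathbf z\|^2\ge0$, we get $\mathbb E[F-\bar s]\le\ln\cosh(L^2)$.

For the converse, let $C'=2\lfloor C/2\rfloor$, $j=\lceil C'/(2L^4)\rceil$ and $p=2j/C'\le1$. Consider two vectors:

- the first has $j$ coordinates at $0$ and $j$ at $B$;
- the second has $C'/2$ coordinates at each of $L^2(1\pm\sqrt p)$.

All other coordinates equal $L^2$. The first two power sums agree. By (4), the values of $R_\mu$ differ by at least $\ln\big(\frac{2j}C\cosh(L^2)\big)-L^2\sqrt p$. The claim follows from $2j/C\ge2/(3L^4)$ and $p\le L^{-4}+3/C$. ∎

### Proof of Theorem 2

Let $Q(s)=\sum_jq_js^j$ and $\delta$ be as in Lemma 7. We may assume $\delta\le1/100$. For $\tau$ in the grid $\{L^2,L^2-1,\dots\}\cap[-L^2,L^2]$, define
$$\hat A_\tau=\frac1K\sum_{k=1}^K\ \sum_jq_j\prod_{i=1}^j(\mathbf z^\top\mathbf z_{k,i}-\tau).\tag{5}$$
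This uses $\deg Q\le M$ views per group. Given $\mathbf z$, it is an average of independent terms with mean $\frac1C\sum_cQ(s_c-\tau)$.

Let $\hat\tau$ be the largest grid point with $\hat A_{\hat\tau}\ge e^{-\Lambda-2}$. Let $\hat F$ be $\hat\tau+\ln\hat A_{\hat\tau}$, clipped to $[-L^2,L^2]$. If there is no such grid point, put $\hat F=0$.

*Concentration.* Let $d=\deg Q\le2M^*\le B$. Since $|Q|\le2$ on $[-B,0]$, (F3) gives $|Q|\le2\cdot7^d$ on the circle $|s|=B$. By Cauchy's estimate, $|q_j|B^j\le2\cdot7^d$. Each of the $K$ terms in (5) is thus bounded by $S=2(d+1)7^d$.

Let $\mathcal E$ be the event that every $\hat A_\tau$ is within $\delta e^{-\Lambda}$ of its conditional mean. By Chebyshev's inequality and $\Lambda\le2M^*$,
$$\mathbb P(\mathcal E^c\mid\mathbf z)\le\frac{(B+1)S^2e^{2\Lambda}}{K\delta^2}\le\frac\delta B\cdot\frac{Z^4e^{12.5M^*}}K\le\frac\delta B.$$

*Accuracy on $\mathcal E$.* Put $A_\tau=e^{F-\tau}$. Let $\tau_0$ be the smallest grid point with $\tau_0\ge\max_cs_c$, so that $A_{\tau_0}\ge e^{-\Lambda-1}$. For $\tau\ge\tau_0$, all $s_c-\tau$ lie in $[-B,0]$, and Lemma 7 gives
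$$|\hat A_\tau-A_\tau|\le\delta(A_\tau+2e^{-\Lambda}).$$
At $\tau_0$ this implies $\hat A_{\tau_0}\ge e^{-\Lambda-2}$. So $\hat\tau$ exists and $\hat\tau\ge\tau_0$. At $\hat\tau$ it implies $|\hat A_{\hat\tau}-A_{\hat\tau}|\le\delta(A_{\hat\tau}+15\hat A_{\hat\tau})$, and hence $|\hat F-F|\le20\delta$.

Off $\mathcal E$, the error is at most $B$. The bias is therefore at most $21\delta$, and the gap is at most $42\delta\le e^{-\varepsilon^2\Lambda/10}$. ∎

### Proof of Theorem 3

*Lower bounds.* Suppose Lemma 8 applies with $B'\le B$, $\varepsilon'$ and $\Lambda'=\min\{\ln C,B'\}$ in place of $B,\varepsilon,\Lambda$. Multiply its two vectors by $\theta=B/B'$. They lie in $[0,B]^C$, still have equal power sums, and have $\alpha\ge\varepsilon'/4$. By (4),
$$G(\infty,M)\ge\theta\Big(\frac{\varepsilon'^{5/2}\Lambda'}{32}-1\Big)\ge\frac{\varepsilon'^{5/2}}{40}\,B\min\Big\{1,\frac{\ln C}{B'}\Big\}.\tag{6}$$
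The choice $(B',\varepsilon')=(B,\varepsilon)$ proves the first claim.

Let $a'$ be a constant for which (A) suffices for (6) and for Theorem 2 when the parameter is $1/2$. Choose an absolute constant $B_0\ge5$ with $y\ge a'\ln(4y)$ for all $y\ge B_0$. Enlarge $a_\varepsilon$ so that $a_\varepsilon\ge\max\{a',B_0\}$. Then $\ln C\ge B_0$. Put
$$B_1=\max\{B_0,\ 4M,\ 16M^2/\ln C\},$$
so that $B\min\{1,\ln C/B_1\}\ge\Psi/8$.

If $B_1>B$, use (6) with $(B,\varepsilon)$. If $B_1\le B$, use it with $(B_1,1/2)$. The latter is allowed because $\Lambda'\ge a'\ln(4B_1)$ and $m(B_1,\Lambda')\ge\frac12\sqrt{B_1\Lambda'}\ge2M$. In both cases, $G(\infty,M)\ge(\varepsilon/2)^{5/2}\Psi/320$.

*Upper bound.* If $M<2\ln C$, then $\Psi\ge L^2/4$ and Proposition 1 suffices.

Otherwise let $B'=M^2/(4\ln C)$. Since $M\le M^*\le\sqrt{B\ln C}$, we have $\ln C\le B'\le B$. Also $m(B',\ln C)\le M/2$. Put $\theta=B'/B$, and apply the estimator from Theorem 2, with parameter $1/2$, to the features $\sqrt\theta\,\mathbf f$. For large $K$ it estimates
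$$F_\theta=\ln\Big(\frac1C\sum_ce^{\theta s_c}\Big)$$
with bias at most $1$.

Both $F$ and $F_\theta/\theta$ lie in $[\max_cs_c-(\ln C)/\theta,\ \max_cs_c]$. Dividing the estimator by $\theta$ therefore gives a gap of at most $2(1+\ln C)/\theta\le32\Psi$. ∎

### Proof of Theorem 4

*Part 1.* Let $N=\lceil\gamma e^\Lambda\rceil$, so that $K^2/(2N)\ge\gamma/4$. By (F4), some polynomial $q(y)=\sum_{j\le K}q_jy^j$ is within $2e^{-\gamma/4}$ of $y^N$ on $[0,1]$. Fix the anchor and define
$$\varphi(\tau)=\frac1C\sum_c(1-e^{s_c-\tau})_+,\qquad\varphi_0(\tau)=(1-e^{F-\tau})_+.$$
These nondecreasing functions coincide for $\tau\ge\max_cs_c$. At $\tau=\max_cs_c$, both are at most $1-e^{-\Lambda}$. Hence $|\varphi^N-\varphi_0^N|\le e^{-\gamma}$, and so $|q(\varphi)-\varphi_0^N|\le3e^{-\gamma/4}$ everywhere.

With $H_N$ the harmonic number,
$$\int_{-L^2}^\infty(1-\varphi_0^N)\,d\tau=F+L^2+H_N.$$
The part of this integral beyond $\tau_1=L^2+\ln N+\gamma$ is at most $Ne^{F-\tau_1}\le e^{-\gamma}$.

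Let $\bar s_k=\frac1M\sum_i\mathbf z^\top\mathbf z_{k,i}$, and define
$$\hat F=\int_{-L^2}^{\tau_1}\Big(1-\sum_{j\le K}q_j\prod_{k=1}^j(1-e^{\bar s_k-\tau})_+\Big)d\tau-L^2-H_N.$$
This is a Lipschitz function of $(\bar s_k)$, with a constant independent of $M$ and of the task. Also $\mathbb E[|\bar s_k-s_{c_k}|\mid\mathbf z]\le L^2/\sqrt M$. As $M\to\infty$, we may therefore replace $\bar s_k$ by $s_{c_k}$, uniformly over tasks and anchors.

The integrand then has conditional mean $1-q(\varphi(\tau))$. Since $\tau_1+L^2\le4L^2+2\gamma$, the limiting bias is at most
$$3(4L^2+2\gamma)e^{-\gamma/4}+e^{-\gamma}\le12(L^2+\gamma)e^{-\gamma/4}.$$

*Part 2.* Fix any $M$ and any loss with gap $g$. We may assume $g\le B$. Consider the binary task with $j$ coordinates at $B$ and the rest at $\varepsilon B/4$. The law of a group is affine in $p=j/C$. Thus $R_\ell=q(p)$ for a polynomial $q$ of degree at most $K+1$.

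Always $|R_\mu-\ln C|\le B$. After adding a constant to the loss, we therefore have $|q(j/C)|\le2B$ for $0\le j\le C$. Let $\|\cdot\|$ be the supremum norm on $[0,1]$. By (F3),
$$\|q'\|\le2(K+1)^2\|q\|,\qquad\text{while}\qquad\|q\|\le2B+\|q'\|/(2C).$$
Since $(K+1)^2\le4e^{(1-\varepsilon)\Lambda}\le C/2$, we obtain $\|q\|\le4B$ and $\|q'\|\le32Be^{(1-\varepsilon)\Lambda}$.

Take $j=\lceil Ce^{-(1-\varepsilon/2)\Lambda}\rceil$. Then $p\le2e^{-(1-\varepsilon/2)\Lambda}$, so $|q(p)-q(0)|\le64Be^{-\varepsilon\Lambda/2}$.

Now compare (4) for this task and for the task with $j=0$, where $\alpha=\varepsilon/4$. The value $\Phi(1)$ rises from $\varepsilon B/4$ to at least $B+\ln p\ge\varepsilon B/2$. The remaining changes are small:

- $\Phi(-1)$ falls by at most $-\ln(1-p)\le2p$;
- the quadratic term changes by at most $pL^2$;
- the change in $\alpha$ contributes at most $pB$.

Hence
$$g\ge\frac{\varepsilon^2B}{16}-3pB-64Be^{-\varepsilon\Lambda/2}\ge\frac{\varepsilon^2L^2}{10}.\qquad∎$$

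### Proof of Corollary 5

Here $\Lambda=B$ and $M^*=L^2$. The lower bound follows from Theorems 3 and 4.

For the upper bound, we may take $K=\lceil e^{(1+\varepsilon)L^2}\rceil$. Put $\gamma=Ke^{-L^2}$ and $N=\lceil\gamma e^B\rceil$. With $Q$ from Lemma 7, let
$$w=\frac1{2C}\sum_cQ(s_c-L^2).$$
Lemma 7 now bounds the relative error on all of $[-B,0]$. Therefore $w\in[e^{-B}/4,1]$ and $|L^2+\ln(2w)-F|\le2\delta$.

Truncate the series $\ln w=-\sum_{i\ge1}(1-w)^i/i$ after $N$ terms. This costs at most $(1-w)^N/(Nw)\le4e^{-\gamma/4}$. Replace each remaining power using (F4). The result is a polynomial in $w$ of degree at most $K$ that is within $(4+2H_N)e^{-\gamma/4}\le\delta$ of $\ln w$.

As in (5), each negative group gives an unbiased estimate of $w$, and these estimates are independent given the anchor. Their products estimate $w,\dots,w^K$, and hence the polynomial, without bias. We obtain an estimator of $F$ with bias at most $3\delta$. The gap is at most $6\delta\le e^{-\varepsilon^2L^2/5}$. ∎

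## Appendix C: Gap of the Block Loss

The block loss is InfoNCE with the positive and each negative replaced by an average of $n$ views. Consider the binary tasks $\mathbf u\equiv B$ and $\mathbf u\equiv B/2$. Both have $R_\mu=\ln C$.

The block loss equals $\ln(K+1)$ on the first task. On the second it equals $\mathbb E\ln\sum_{k=0}^Ke^{L^2\xi_k}$, where the $\xi_k$ are independent averages of $n$ random signs. Write the mean of the $K+1$ exponentials as an average over pairs. By concavity of the logarithm, the two losses differ by at least
$$\mathbb E\ln\frac{e^{L^2\xi_0}+e^{L^2\xi_1}}2=\mathbb E\ln\cosh\frac{L^2(\xi_0-\xi_1)}2\ge\ln\cosh\frac{L^2}{2\sqrt n}.$$
The last step uses Jensen's inequality and the sharp Khintchine inequality, by which a sum of $2n$ independent signs has expected absolute value at least $\sqrt n$. ∎
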